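# Dual Approximations with Many State Constraints: the Dimension-Free Order

Claude

*Autonomous unpublished manuscript*

Hager [1] proved that dual finite element approximations to convex control problems converge with order $3/2$ on a fixed grid, and with any order $k$ on a variable grid. He assumed a piecewise smooth solution, and his constants depend on its pieces. We determine the order that remains when the constant may depend only on norms of the data, and not on the dimensions.

Our problems are linear-quadratic, with constant matrices, no control constraints, and any number of affine, first order, uniformly independent state constraints. If $\kappa>1$ bounds the condition number of their Gram matrix, the order is

$$s=1+\frac2\pi\arctan\frac1{\sqrt\kappa}.$$

Hager's scheme with piecewise linear multipliers attains this order up to a factor $|\log h|^{1/2}$, with no hypothesis on the solution. No polynomial degree and no grid shared by the components gives a better order, even when the data are trigonometric polynomials.

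Section 1 states the problem; Section 2 proves a sharp inequality for complementary functions; Sections 3 and 4 derive regularity and interpolation estimates; Section 5 prepares the examples; and Section 6 proves the upper and lower error bounds.

## 1. The Control Problem and Its Dual

Let $|\cdot|$ be the Euclidean norm or the induced matrix norm, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$. We study the problem

$$\begin{gathered}\text{minimize }\ C(x,u)=\int_0^1\Big[\tfrac12x^TQx+\tfrac12u^TRu+a(t)^Tx+b(t)^Tu\Big]dt\\ \text{subject to }\ \dot x=Ax+Bu,\quad x(0)=x_0,\quad Sx(t)\le d(t)\ \text{ on }[0,1],\end{gathered}\tag{1.1}$$

where $S$ has $m$ rows. For $\kappa>1$, the class $\mathcal C(\kappa,\Lambda)$ consists of all such problems, in all dimensions, that satisfy:

(i) $Q$ and $R$ are symmetric and $Q,R\ge\Lambda^{-1}I$. The norms of $A,B,Q,R,S,x_0$, and also $\|a\|_{H^2}$, $\|b\|_{H^2}$, $\|d\|_{H^3}$, are at most $\Lambda$.

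(ii) $Sx_0<d(0)$.

(iii) The Gram matrix $G=SBR^{-1}B^TS^T$ satisfies $\kappa^{-1/2}I\le G\le\kappa^{1/2}I$.

Up to a scaling of the constraints, (iii) says that $G$ has condition number at most $\kappa$. The feedback

$$u=R^{-1}B^TS^TG^{-1}(\dot d-SAx)\tag{1.2}$$

keeps the slack $y=d-Sx$ constant, so Slater's condition holds. Let $z^*=(x^*,u^*)$ be the solution and $y^*$ its slack.

The dual variables are $q\in H^1$ with $q(1)=0$, and a componentwise nondecreasing $\nu$ with $\nu(1)=0$. Put $p=S^T\nu-q$ and $[\nu,y]=\int_{[0,1]}y^Td\nu$. The dual functional is

$$L(q,\nu)=\min_{x,u\in L^2}\{C(x,u)+\langle\dot q-A^Tp,x\rangle-\langle B^Tp,u\rangle\}-p(0)^Tx_0-[\nu,d].$$

The minimizer $z(q,\nu)=(x,u)$ is given by

$$Qx=A^Tp-\dot q-a,\qquad Ru=B^Tp-b.\tag{1.3}$$

Evaluating the minimized expression at $z^*$ and integrating by parts, we find

$$C(z^*)-L(q,\nu)=\tfrac12\|Q^{1/2}(x-x^*)\|^2+\tfrac12\|R^{1/2}(u-u^*)\|^2+[\nu,y^*].\tag{1.4}$$

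Under Slater's condition there is a pair with $L(q^*,\nu^*)=C(z^*)$; see [3]. By (1.4), $z(q^*,\nu^*)=z^*$ and $[\nu^*,y^*]=0$.

Given a grid with largest spacing $h$, let $\mathcal M^h$ be the set of dual pairs in which $q$ is continuous and piecewise quadratic, and $\nu$ is continuous and piecewise linear on $[0,1)$. A jump of $\nu$ at $1$ is allowed. The scheme in Result 4 of [1] maximizes $L$ over $\mathcal M^h$ and sets $z^h=z(q^h,\nu^h)$. The maximum is attained, since $L$ is a quadratic bounded above on a polyhedron.

This scheme goes back to [2]. Independence of the constraints gives Lipschitz solutions [4], which support first order estimates [1], [5]. For the scalar obstacle problem, orders up to $3/2$ appear in [6]. Geometric convergence for analytic arcs with unknown junction times is obtained in [7], where simultaneously active constraints are left open. We know of no earlier estimate for (1.1) of order greater than one that is uniform in $m$, and of no matching lower bound.

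## 2. A Complementarity Inequality

Functions in this section are real and defined on the line, and $0<\sigma<1/2$. With $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$, define

$$(f,g)_\sigma=\frac1\pi\operatorname{Re}\int_0^\infty\xi^{2\sigma}\hat f\,\overline{\hat g}\,d\xi,\qquad \beta(f,g)=\frac1\pi\operatorname{Re}\int_0^\infty e^{i\pi\sigma}\xi^{2\sigma}\hat f\,\overline{\hat g}\,d\xi,$$

and $\|f\|_\sigma^2=(f,f)_\sigma$. We use the same norm notation for other nonnegative exponents. "Piecewise smooth" means smooth up to the ends of each of finitely many pieces. Such a function belongs to $H^\sigma$ if its support is compact.

We need the fractional derivative and integral [15]

$$Df(t)=\frac{2\sigma}{\Gamma(1-2\sigma)}\int_0^\infty\frac{f(t)-f(t-\tau)}{\tau^{1+2\sigma}}d\tau,\qquad Jf(t)=\frac1{\Gamma(2\sigma)}\int_0^\infty\frac{f(t-\tau)}{\tau^{1-2\sigma}}d\tau.\tag{2.1}$$

Their symbols are $(i\xi)^{2\sigma}$ and $(i\xi)^{-2\sigma}$. In particular, $\beta(f,g)=\int g\,Df$ for $f\in C_c^\infty$ and $g\in H^\sigma$.

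LEMMA 2.1. *Suppose that $f,g,\mu\in H^\sigma$, $\beta(f,g)\ge0$, and $\beta(f,\mu)+\beta(\mu,g)\ge0$. Then*

$$-(f+g,\mu)_\sigma\le\sin(\pi\sigma)\,\|f+g\|_\sigma\|\mu\|_\sigma.\tag{2.2}$$

Proof. Put $\theta=\pi\sigma$. Since $e^{i\theta}\cos\theta-1=ie^{i\theta}\sin\theta$, we have

$$\cos\theta\,[\beta(f,\mu)+\beta(\mu,g)]-(f+g,\mu)_\sigma=\frac{\sin\theta}\pi\operatorname{Re}\int_0^\infty i\,\xi^{2\sigma}(e^{i\theta}\hat f-e^{-i\theta}\hat g)\,\overline{\hat\mu}\,d\xi.$$

Moreover,

$$\frac1\pi\int_0^\infty\xi^{2\sigma}|e^{i\theta}\hat f-e^{-i\theta}\hat g|^2d\xi=\|f+g\|_\sigma^2-4\cos\theta\,\beta(f,g).$$

The hypotheses and the Schwarz inequality give (2.2). ■

We next construct a splitting on one interval, chosen so that its interactions with all other intervals have a favorable sign.

LEMMA 2.2. *Let $\eta$ be continuous and piecewise smooth, and vanish outside a bounded interval $I=(t_0,t_1)$. Then $\eta'=f+g$, where $f,g\in H^\sigma$ and:*

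(a) *There is a continuous $w\ge0$, vanishing outside $I$, such that $\beta(f,\varphi)=-\int w\varphi'$ for every $\varphi\in H^\sigma$ that is smooth near $\bar I$.*

(b) *$\beta(f,g)=0$.*

(c) *$g=\zeta'$, where $\zeta$ is bounded, nonpositive, and zero on $(-\infty,t_0]$.*

(d) *$g$ is smooth and nonincreasing on $(t_1,\infty)$.*

Proof. Let $X$ be the Hilbert space of functions in $H^{1-\sigma}$ that vanish outside $I$, normed by $\|\cdot\|_{1-\sigma}$. Since $1-\sigma>1/2$, it embeds in the continuous functions. Hence the members of $X$ that are concave on $I$ form a closed convex cone $\mathcal K$, and they are nonnegative.

For $w\in X$, the transform of $(Jw)'$ is $(i\xi)^{1-2\sigma}\hat w$. Thus $(Jw)'\in H^\sigma$, $\|(Jw)'\|_\sigma=\|w\|_{1-\sigma}$, and

$$\beta((Jw)',\varphi)=\{w',\varphi\}\quad\text{for all }\varphi\in H^\sigma,\tag{2.3}$$

where braces denote the pairing of $H^{-\sigma}$ with $H^\sigma$. The bilinear form $\{\chi',(Jw)'\}$ is therefore bounded on $X$. It is coercive, because $\{w',(Jw)'\}=\cos(\pi\sigma)\|w\|^2_{1-\sigma}$.

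A variational inequality with a bounded coercive form has a solution on every nonempty closed convex set [14]. Since $\mathcal K$ is a cone, we obtain $w\in\mathcal K$ such that

$$\{\chi',(\eta-Jw)'\}\le0\quad\text{for all }\chi\in\mathcal K,\ \text{ with equality for }\chi=w.\tag{2.4}$$

Set $f=(Jw)'$, $\zeta=\eta-Jw$ and $g=\zeta'$. Then (2.3) and (2.4) give (a) and (b).

The function $\zeta$ is bounded and continuous, and it vanishes for $t\le t_0$. For $t\ge t_1$ it equals $-Jw\le0$. Given $t\in I$, insert in (2.4) the tent function on $I$ with peak $1$ at $t$. This yields

$$\Big(\frac1{t-t_0}+\frac1{t_1-t}\Big)\zeta(t)\le\frac{\zeta(t_1)}{t_1-t}\le0,$$

and (c) follows. Finally, for $t>t_1$,

$$g(t)=\frac{1-2\sigma}{\Gamma(2\sigma)}\int_I(t-\tau)^{2\sigma-2}w(\tau)\,d\tau,$$

which proves (d). ■

THEOREM 2.3. *Let $E$ be a finite union of disjoint, nondegenerate compact intervals. Suppose that $\mu\ge0$ is piecewise smooth and vanishes off $E$. Suppose that $\eta$ is continuous and piecewise smooth, vanishes on $E$, and is constant near each of $\pm\infty$. Then*

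$$|(\eta',\mu)_\sigma|\le\sin(\pi\sigma)\,\|\eta'\|_\sigma\|\mu\|_\sigma.\tag{2.5}$$

Proof. Cutting off $\eta$ smoothly at a large distance $l$, over a length $l$, changes $\eta'$ by $O(l^{-1/2-\sigma})$ in $\|\cdot\|_\sigma$. So we may assume that $\eta$ has compact support.

Also, $\mu$ is the $L^1$ limit of smooth nonnegative functions with uniformly bounded variation and compact support in the interior of $E$. Their transforms are uniformly $O((1+|\xi|)^{-1})$, so they converge in $H^\sigma$. We may therefore assume that $\mu$ is such a function.

Write $\eta=\sum\eta_j$, where $\eta_j$ vanishes outside a bounded interval $I_j$, and the closures $\bar I_j$ are disjoint from each other and from the support of $\mu$. Apply Lemma 2.2 to each $\eta_j$, and put $f=\sum f_j$ and $g=\sum g_j$. For $k\ne j$, the function $g_k$ is smooth and nonincreasing near $\bar I_j$. Hence (a) and (b) give

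$$\beta(f,g)=-\sum_{j\ne k}\int w_jg_k'\ge0,\qquad\beta(f,\mu)=0.\tag{2.6}$$

Fix $j$, and let $\mu_-$ and $\mu_+$ be the parts of $\mu$ to the left and right of $I_j=(t_0,t_1)$. By (2.1) and (d),

$$\beta(\mu_+,g_j)=\frac{2\sigma}{\Gamma(1-2\sigma)}\int_0^\infty\!\!\int\mu_+(t)\,\frac{g_j(t)-g_j(t+\tau)}{\tau^{1+2\sigma}}\,dt\,d\tau\ge0.$$

By (2.1) again, $D\mu_-$ is smooth and nondecreasing on $[t_0,\infty)$, and tends to zero. Thus (c) gives

$$\beta(\mu_-,g_j)=-\int_{t_0}^\infty\zeta_j\,(D\mu_-)'\ge0.$$

Consequently $\beta(\mu,g)\ge0$, and with (2.6) Lemma 2.1 applies. Repeating the argument for $-\eta$ gives (2.5). ■

## 3. Abstract Regularity Estimates

For $v\in H^1(0,1)$ and $0\le\sigma<1/2$, let $|v|_\sigma=\|\dot v\|_\sigma$, where $\dot v$ is extended by zero. For vector functions, the squares are summed over the components. If $v\in H^2$, the transform of $\dot v$ is bounded by $c\|v\|_{H^2}/(1+|\xi|)$. Hence

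$$|v|_\sigma\le c\,(1-2\sigma)^{-1/2}\|v\|_{H^2}.\tag{3.1}$$

Given a number $y_0>0$, let $\Pi$ be the projection in $L^2(0,1)$ onto the closed convex set of all $\eta$ such that

$$y(t)=y_0+\int_0^t\eta\ge0\quad\text{on }[0,1].$$

By the multiplier rule, a member $\eta$ of this set equals $\Pi v$ if and only if $v-\eta$ agrees almost everywhere with a nondecreasing $\nu$ satisfying $\nu(1)=0$ and $[\nu,y]=0$. The reflection $\Phi=2\Pi-I$ is nonexpansive in $L^2$. Define

$$K_\sigma=\Big(\frac{1+\sin\pi\sigma}{1-\sin\pi\sigma}\Big)^{1/2}=\tan\Big(\frac\pi4+\frac{\pi\sigma}2\Big).$$

The pointwise reflection $v\mapsto|v|$ is known to be bounded on $H^{1+\sigma}$; see [8], [9]. We need a bound for the nonlocal map $\Phi$, with the exact constant.

LEMMA 3.1. *If $0\le\sigma<1/2$, $v\in H^1$ and $|v|_\sigma<\infty$, then $\Phi v\in H^1$ and*

$$|\Phi v|_\sigma\le K_\sigma|v|_\sigma.\tag{3.2}$$

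Proof. First let $v$ be a nonconstant polynomial, with $\eta=\Pi v$ and $y,\nu$ as above. At a zero $t\in(0,1)$ of $y$, the one-sided derivatives of $y$ satisfy

$$v(t)-\nu(t^-)\le0\le v(t)-\nu(t^+).$$

Since $\nu$ is nondecreasing, $\nu(t^\pm)=v(t)$. Away from the zeros of $y$, $\nu$ is locally constant. Hence $\nu$ is continuous on $(0,1)$.

If a component of $\{y>0\}$ has both ends in $(0,1)$, then $v$ takes the same value at these ends, so the component contains a zero of $\dot v$. There are thus finitely many components, and $\eta$ and $\nu$ are piecewise polynomials.

Let $E$ be the union of the nondegenerate intervals in the zero set of $y$. Extend $\eta$ continuously by constants, and extend $\mu=\dot\nu$ by zero. Then $\dot v=\eta'+\mu$, and the derivative of $\Phi v$ is $\eta'-\mu$. Theorem 2.3 gives

$$|\Phi v|_\sigma^2-|v|_\sigma^2=-4(\eta',\mu)_\sigma\le\sin(\pi\sigma)\big(|\Phi v|_\sigma^2+|v|_\sigma^2\big).$$

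For $\sigma=0$ this holds because $\eta'\mu=0$. So (3.2) is proved for nonconstant polynomials.

A general $v$ is a limit of such polynomials $v_k$, both in $H^1$ and in $|\cdot|_\sigma$. To see this, shrink the support of $\dot v$, mollify, and apply the Weierstrass theorem with (3.1). Then $\Phi v_k\to\Phi v$ in $L^2$, and weakly in $H^1$ by the case $\sigma=0$. Lower semicontinuity gives (3.2). ■

For the rest of the paper, put

$$\sigma_*=s-1=\frac2\pi\arctan\kappa^{-1/2},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\delta=\tfrac12\min\{\sigma_*,\tfrac12-\sigma_*\}.$$

The addition formula for the tangent shows that $\rho K_{\sigma_*}=1$.

The next proof writes the optimality system with reflections, as in [11], and absorbs the coupling in a stronger norm, as in [10].

LEMMA 3.2. *Let $G$ be symmetric and satisfy the bounds in* (iii). *Suppose that $y\in H^1$, $y\ge0$, $y(0)>0$, $\nu$ is nondecreasing, $\nu(1)=0$, $[\nu,y]=0$, and*

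$$\dot y+G\nu=r\in H^1.$$

*Then $\dot y,\nu\in H^1(0,1)$ and $|\dot y|_0+|\nu|_0\le c|r|_0$. If $r\in H^2$, then also*

$$|\dot y|_\sigma^2+|\nu|_\sigma^2\le\frac{c\,\|r\|_{H^2}^2}{\sigma_*-\sigma}\quad\text{for }\sigma_*-\delta\le\sigma<\sigma_*.\tag{3.3}$$

*The constant $c$ depends only on $\kappa$.*

Proof. Let $\Phi$ act on the $i$-th component with $y_0=y_i(0)$. For $v=\dot y+\nu$ we have $\Phi v=\dot y-\nu$. The equation becomes

$$v=W\Phi v+g,\qquad W=(I+G)^{-1}(G-I),\qquad g=2(I+G)^{-1}r,\tag{3.4}$$

and $|W|\le\rho<1$. Thus the iterates $v_{k+1}=W\Phi v_k+g$, with $v_0=0$, converge to $v$ in $L^2$. By Lemma 3.1, $|v_{k+1}|_\sigma\le\rho K_\sigma|v_k|_\sigma+|g|_\sigma$. Therefore

$$|v|_\sigma\le\frac{|g|_\sigma}{1-\rho K_\sigma}\quad\text{for }0\le\sigma<\sigma_*.\tag{3.5}$$

The case $\sigma=0$, with (3.2), proves the first assertion.

Now let $r\in H^2$ and take $\sigma$ as in (3.3). By (3.5), $|v|_\sigma$ is finite. Squaring the inequality $|v-g|_\sigma\le\rho K_\sigma|v|_\sigma$, we get

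$$(1-\rho^2K_\sigma^2)\,|v|_\sigma^2\le2(\dot v,\dot g)_\sigma\le2|v|_{\sigma-\delta}\,|g|_{\sigma+\delta}.$$

By (3.1) and (3.5), the right side is at most $c\|r\|_{H^2}^2$. Since $dK_\sigma/d\sigma\ge\pi$, we have $1-\rho K_\sigma\ge\pi\rho(\sigma_*-\sigma)$. Together with (3.2), this gives (3.3). ■

## 4. Monotone Approximation

The following lemma replaces Lemma 5.4 of [1]. It does not count break points. The superscript $I$ denotes continuous piecewise linear interpolation.

LEMMA 4.1. *Suppose that $y\in H^2$ and $\nu\in H^1$ are scalar functions with $y\ge0$, $\dot\nu\ge0$ and $y\dot\nu=0$. Then*

$$\|\nu-\nu^I\|\le ch^{1+\sigma}|\nu|_\sigma,\qquad\langle y,\dot\nu^I\rangle\le ch^{2+2\sigma}|\nu|_\sigma|\dot y|_\sigma,\tag{4.1}$$

*where $c$ is bounded for $\sigma$ in compact subsets of $(0,1/2)$.*

Proof. Put $\mu=\dot\nu$ and $\psi=\ddot y$. For a grid interval $T$, define

$$N_T(f)^2=\int_T\int_T\frac{|f(t)-f(\tau)|^2}{|t-\tau|^{1+2\sigma}}\,dt\,d\tau.$$

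By Plancherel's theorem, $\sum_TN_T(f)^2\le c\|f\|_\sigma^2$. On $T$, $\dot\nu^I$ is the mean of $\mu$, so

$$\int_T|\mu-\dot\nu^I|^2=\frac1{2|T|}\int_T\int_T|\mu(t)-\mu(\tau)|^2\le h^{2\sigma}N_T(\mu)^2.$$

Poincaré's inequality gives the first estimate.

If $\mu$ is not zero almost everywhere on $T$, then $y=\dot y=0$ at some interior point of $T$. In that case $y\le h\int_T|\psi|$ on $T$. Also $\psi=0$ almost everywhere on $\{y=0\}$, so $\mu\psi=0$. It follows that for almost all $(t,\tau)$,

$$|\mu(t)\psi(\tau)|\le|\mu(t)-\mu(\tau)|\,|\psi(t)-\psi(\tau)|,$$

since $\mu(\tau)=\psi(t)=0$ when the left side is nonzero. Hence, for every $T$,

$$\int_Ty\,\dot\nu^I\le h\int_T\int_T|\mu(t)\psi(\tau)|\le h^{2+2\sigma}N_T(\mu)N_T(\psi).$$

Summing over $T$ completes the proof. ■

## 5. Travelling Waves

In our examples, all state components are translates or reflections of one periodic profile, up to a small error. The profile leaves the constraint like $t^{2-\gamma}$, where

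$$\gamma=\tfrac12-\sigma_*=\tfrac32-s.$$

Power profiles whose exponents are given by an arctangent occur in elliptic equations with bounded coefficients [12] and in the fractional obstacle problem with drift [13]. Here the coupling between constraints plays the part of the nonlocal operator. From now on, $\hat f(k)$ is the $k$-th Fourier coefficient of a $2\pi$-periodic function.

LEMMA 5.1. *There are $2\pi$-periodic functions $Y\in H^2_{loc}$ and $M\in L^2_{loc}$, and an integer $k_0\ge1$, such that $Y\ge0$, $M\ge0$, $YM=0$, and $Z=Y-Y''$ satisfies*

$$\hat M(k)=e^{-i\pi\gamma}\hat Z(k),\qquad c^{-1}k^{\gamma-1}\le|\hat Z(k)|\le ck^{\gamma-1}\qquad\text{for all }k>k_0.\tag{5.1}$$

Proof. Let $\omega(\theta)=|\cot(\theta/2)|^\gamma$, and on $[0,\pi]$ put $Y_0=\omega\sin^2\theta$. Since $\omega'=-\gamma\omega/\sin\theta$, we have

$$Y_0''-Y_0=\omega P_0,\qquad P_0=(\cos\theta-\gamma)(2\cos\theta-\gamma)-3\sin^2\theta.$$

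Both $Y_0$ and $Y_0'$ vanish at $0$ and $\pi$. Hence $P=P_0$ satisfies

$$\int_0^\pi e^{\theta}\omega P\,d\theta=\int_0^\pi e^{-\theta}\omega P\,d\theta=0.\tag{5.2}$$

Because $P_0(0)$ and $P_0(\pi)$ are positive, we can extend $P_0$ from $[0,\pi]$ to a continuous periodic function that is positive on $[-\pi,0]$. The conditions (5.2) define a closed subspace of finite codimension. So for any $\varepsilon>0$ there is a real trigonometric polynomial $P$ that satisfies (5.2) and $|P-P_0|\le\varepsilon$.

On $[0,\pi]$, define $M=0$ and

$$Y(\theta)=\int_0^\theta\sinh(\theta-\tau)\,\omega P\,d\tau=\int_\theta^\pi\sinh(\tau-\theta)\,\omega P\,d\tau.$$

On $(-\pi,0)$, define $Y=0$ and $M=\omega P$. The first integral bounds $|Y-Y_0|$ by $c\varepsilon\theta^{2-\gamma}$ on $[0,\pi/2]$. The second bounds it by $c\varepsilon(\pi-\theta)^{2+\gamma}$ on $[\pi/2,\pi]$. Thus $|Y-Y_0|\le c\varepsilon Y_0$. Fix $\varepsilon$ so small that $Y\ge0$, and $P>0$ on $[-\pi,0]$.

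The function $Y$ is $C^1$, and $Z$ equals $-\omega P$ on $(0,\pi)$ and zero on $(-\pi,0)$. Since $\gamma<1/2$, both $Z$ and $M$ are square integrable.

Consider $F(z)=((1+z)/(1-z))^\gamma$ in the unit disc. Its Taylor coefficients are asymptotic to $2^\gamma k^{\gamma-1}/\Gamma(\gamma)$ [16, Chapter VI], so they are square summable. Its boundary values are $\omega e^{i\pi\gamma/2}$ on $(0,\pi)$ and $\omega e^{-i\pi\gamma/2}$ on $(-\pi,0)$. Hence

$$P(\theta)F(e^{i\theta})=-e^{i\pi\gamma/2}Z+e^{-i\pi\gamma/2}M.$$

For $k>\deg P$, the coefficient of index $-k$ on the left vanishes. Conjugation gives the identity in (5.1). The coefficient of index $k$ then has modulus $2\sin(\pi\gamma)|\hat Z(k)|$, and it is asymptotic to $P(0)2^\gamma k^{\gamma-1}/\Gamma(\gamma)$. This gives the bounds in (5.1). ■

Now take $\ell>k_0$, $n=2\ell+1$ and $m=2n$. Let $\mathbf e_k=n^{-1/2}(e^{2\pi ijk/n})_{j=1}^n$. These are unit vectors, and those with $|k|\le\ell$ form an orthonormal basis.

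For a real $2\pi$-periodic $f$, let $\mathcal Tf(t)\in\mathbb R^m$ have first block $n^{-1/2}(f(2\pi t+2\pi j/n))_{j=1}^n$ and second block $n^{-1/2}(f(-2\pi t-2\pi j/n))_{j=1}^n$. Then

$$\mathcal Tf(t)=\sum_ke^{2\pi ikt}\big(\hat f(k)\mathbf e_k,\ \overline{\hat f(k)}\,\mathbf e_k\big).\tag{5.3}$$

LEMMA 5.2. *There is a real symmetric $m\times m$ matrix $R$, with eigenvalues $\kappa^{\pm1/2}$, such that*

$$4\pi^2(\mathcal TM-R\,\mathcal TZ)=a+\dot\varphi.\tag{5.4}$$

*Here $a$ is a trigonometric polynomial in $2\pi t$ of degree at most $k_0$, with coefficients of norm at most $c$. The function $\varphi\in H^1$ is $1$-periodic, with $\max|\varphi|\le c$ and $\|\varphi\|\le c\ell^{-s}$. The constant $c$ is independent of $\ell$.*

Proof. Define $U\mathbf e_k=\lambda_k\mathbf e_k$, where $\lambda_k=1$ for $|k|\le k_0$ and

$$\lambda_k=\overline{\lambda_{-k}}=-ie^{-i\pi\gamma}\,\hat Z(k)\big/\overline{\hat Z(k)}\quad\text{for }k_0<k\le\ell.$$

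Then $U$ is real and orthogonal. Put

$$R=\frac1{\cos\pi\gamma}\begin{pmatrix}I&\sin(\pi\gamma)\,U\\ \sin(\pi\gamma)\,U^T&I\end{pmatrix}.$$

The eigenvalues $(1\pm\sin\pi\gamma)/\cos\pi\gamma$ are $\cot(\pi\sigma_*/2)=\kappa^{1/2}$ and $\tan(\pi\sigma_*/2)=\kappa^{-1/2}$.

We have $1-ie^{-i\pi\gamma}\sin\pi\gamma=e^{-i\pi\gamma}\cos\pi\gamma$. By (5.1) and (5.3), the left side of (5.4) therefore has no modes with $k_0<|k|\le\ell$. Let $a$ be the sum of its modes with $|k|\le k_0$, and let $\varphi$ be the primitive with mean zero of the remainder. The coefficients of $\varphi$ vanish for $|k|\le\ell$ and are $O(|k|^{\gamma-2})$. Since $\gamma-3/2=-s$, the bounds follow. ■

## 6. Control and State Error

The table compares the orders in [1], which concern one problem with a piecewise smooth solution, with the orders that hold uniformly on $\mathcal C(\kappa,\Lambda)$. In the last column $\Lambda$ is sufficiently large and the logarithm is omitted.

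| Scheme in [1] | Grid | Degrees of $q,\nu$ | Order in [1] | Uniform order |
|---|---|---|---|---|
| Result 4 | fixed | $2,\ 1$ | $3/2$ | $s$ |
| Result 5, $k\ge2$ | variable | $k,\ k-1$ | $k$ | $s$ |

For example, $s=4/3$ when $\kappa=3$. The order $s$ lies strictly between $1$ and $3/2$ for every $\kappa>1$, and tends to $1$ as $\kappa\to\infty$. The precise statements follow.

RESULT 1. *Let the problem belong to $\mathcal C(\kappa,\Lambda)$. Suppose that $(q^h,\nu^h)$ maximizes $L$ over $\mathcal M^h$, or over any larger set of dual pairs. Then*

$$\|z^h-z^*\|^2+\big(C(z^*)-L(q^h,\nu^h)\big)\le c\,h^{2s}\log(e/h),\tag{6.1}$$

*where $c$ depends only on $\kappa$ and $\Lambda$.*

RESULT 2. *For every $\kappa>1$ there are $\Lambda$, $k_0$ and $c_0>0$ with the following property. For each $m=4\ell+2$ with $\ell>k_0$, the class $\mathcal C(\kappa,\Lambda)$ contains a problem with $\dot x=u$ and $x\ge0$ in $\mathbb R^m$, with $b$ constant and $a$ a trigonometric polynomial of degree at most $k_0$, such that*

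$$\|u-u^*\|\ge c_0N^{-s}\tag{6.2}$$

*whenever $1\le N\le c_0m$ and all components of $u$ lie in one subspace $V\subset L^2(0,1)$ of dimension at most $N$. The subspace may depend on the problem.*

REMARK 6.1. Result 2 applies to all three methods of [1], provided the components share a grid. In each method $u^h=R^{-1}(p^h-b)$ for these problems. In the first two, $p^h$ is a piecewise polynomial. In the third, $x^h$ and $\nu^h$ are piecewise polynomials and $\dot q^h=-Qx^h-a$. So if the unknowns lie in a scalar space of dimension $N$, the components of $u^h$ lie in one of dimension at most $2N+2k_0+2$. The grid and the local degrees may be chosen with full knowledge of $z^*$.

REMARK 6.2. Taking $N$ proportional to $m$ shows that any estimate $\|z^h-z^*\|\le KN^{-k}$, valid for all $N$ on these problems, has $K\ge c\,m^{k-s}$. We have not verified the finite alternation hypothesis of [1] for the examples. We also do not know whether the logarithm in (6.1) is needed.

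REMARK 6.3. The constant in Theorem 2.3 is best possible for every $\sigma\in(0,1/2)$. A smaller one would replace $K_\sigma$ in (3.2) by some $K'<K_\sigma$. Choose $\kappa$ with $K'<1/\rho<K_\sigma$. Then (3.5), with $K'$ in place of $K_\sigma$, and the proof of Result 1 would give the order $1+\sigma>s$, contrary to Result 2.

Proof of Result 1. All constants depend only on $\kappa$ and $\Lambda$. Comparing $z^*$ with the feasible pair generated by (1.2), we get

$$\|u^*\|+\|x^*\|_{H^1}+\|\dot y^*\|\le c.$$

Relations (1.3) give

$$\dot y^*+G\nu^*=r,\qquad r=\dot d-SAx^*+SBR^{-1}(B^Tq^*+b),\tag{6.3}$$

$$\dot q^*=A^TS^T\nu^*-(A^Tq^*+Qx^*+a),\qquad q^*(1)=0.\tag{6.4}$$

Use (6.3) to eliminate $\nu^*$ from (6.4). Gronwall's inequality then bounds $\|q^*\|_{H^1}$, and hence also $\|\nu^*\|$ and $\|r\|_{H^1}$. By the first part of Lemma 3.2, $\|\nu^*\|_{H^1}\le c$. It follows from (1.3), the state equation and (6.4) that $u^*$ is bounded in $H^1$, and that $x^*$, $q^*$ and $r$ are bounded in $H^2$. The second part of Lemma 3.2 now gives

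$$|\dot y^*|_\sigma^2+|\nu^*|_\sigma^2\le\frac c{\sigma_*-\sigma}\quad\text{for }\sigma_*-\delta\le\sigma<\sigma_*.\tag{6.5}$$

Since $y^*(0)>0$, $\nu^*$ has no jump at $0$. On $[0,1)$, let $\nu^I$ interpolate $\nu^*$, using the value $\nu^*(1^-)$ at the last node, and set $\nu^I(1)=0$. Define

$$\tilde q(t)=-\int_t^1(\dot q^*)^I.$$

Then $(\tilde q,\nu^I)\in\mathcal M^h$. The term in parentheses in (6.4) is bounded in $H^2$, so

$$\|\tilde q-q^*\|_{H^1}\le c\|\nu^I-\nu^*\|+ch^2.$$

By (1.3), the same bound holds for $\|z(\tilde q,\nu^I)-z^*\|$. The jump of $\nu^I$ at $1$ is that of $\nu^*$, so it contributes nothing to $[\nu^I,y^*]$. Apply Lemma 4.1 to each component and sum, using the Schwarz inequality. By (1.4) and (6.5),

$$C(z^*)-L(q^h,\nu^h)\le C(z^*)-L(\tilde q,\nu^I)\le\frac{c\,h^{2+2\sigma}}{\sigma_*-\sigma}.$$

The choice $\sigma=\sigma_*-\delta/\log(e/h)$ bounds the cost error as in (6.1). A second use of (1.4) bounds $\|z^h-z^*\|^2$. ■

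Proof of Result 2. Take $R$, $a$ and $\varphi$ from Lemma 5.2, and put

$$\bar x=\mathcal TY,\qquad\bar u=\dot{\bar x},\qquad\bar\mu=4\pi^2\mathcal TM.$$

Then $\bar x\ge0$, $\bar\mu\ge0$ and $\bar\mu^T\bar x=0$. Since $Y\in C^1$, both $|\bar x|$ and $|\bar u|$ are bounded independently of $m$. Let $\mathbf 1$ be the vector of ones, and choose the data

$$A=0,\quad B=I,\quad S=-I,\quad d=0,\quad Q=4\pi^2R,\quad b=\varphi(1)-R\bar u(1),\quad x_0=\bar x(0)+\varepsilon\mathbf 1.$$

Here $\varepsilon>0$ is so small that $\varepsilon\sqrt m\le1$ and

$$C(\bar x+\varepsilon\mathbf 1,\bar u)\le C(\bar x,\bar u)+\ell^{-2s}.\tag{6.6}$$

We have $G=R^{-1}$, so the problem lies in $\mathcal C(\kappa,\Lambda)$ with $\Lambda$ independent of $m$.

We first show that $u^*$ is close to $\bar u$. The function $\bar p=R\bar u+b-\varphi$ is periodic and vanishes at $1$, hence also at $0$. Since $4\pi^2R\,\mathcal TZ=Q\bar x-R\dot{\bar u}$, relation (5.4) says that $\dot{\bar p}=Q\bar x+a-\bar\mu$. Put $\Delta=x^*-\bar x$. Integration by parts gives

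$$\langle Q\bar x+a,\Delta\rangle+\langle R\bar u+b,\dot\Delta\rangle=\langle\bar\mu,x^*\rangle+\langle\varphi,\dot\Delta\rangle\ge-\|\varphi\|\,\|\dot\Delta\|.$$

The pair on the left of (6.6) is feasible. Expanding $C$ about $(\bar x,\bar u)$, we obtain

$$\ell^{-2s}\ge C(z^*)-C(\bar x,\bar u)\ge\tfrac12\kappa^{-1/2}\|\dot\Delta\|^2-\|\varphi\|\,\|\dot\Delta\|.$$

Consequently

$$\|u^*-\bar u\|\le c\ell^{-s}.\tag{6.7}$$

It remains to bound the distance from $\bar u$ to $V^m$, for which we use a standard trace argument from the theory of widths [17]. Let $\chi_k(t)=e^{2\pi ikt}$. The first block of $\bar u$ is

$$\sum_k\alpha_k\chi_k\mathbf e_k,\qquad\alpha_k=\frac{2\pi ik\,\hat Z(k)}{1+k^2}.$$

By (5.1), $|\alpha_k|$ is comparable to $|k|^{-s-1/2}$ for $|k|>k_0$. In particular, the partial sum $u_\ell$ over $|k|\le\ell$ differs from this block by at most $c\ell^{-s}$ in $L^2$.

Let $\Pi_V$ be the orthogonal projection onto the complexification of $V$, acting on each component. Bessel's inequality gives $\sum_k\|\Pi_V\chi_k\|^2\le N$. Suppose that $k_0\le N\le\ell/3$. Since the vectors $\mathbf e_k$ with $|k|\le\ell$ are orthonormal,

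$$\|u_\ell-\Pi_Vu_\ell\|^2=\sum_{|k|\le\ell}|\alpha_k|^2\big(1-\|\Pi_V\chi_k\|^2\big)\ge N\min_{N<k\le3N}|\alpha_k|^2\ge c_1^2N^{-2s},\tag{6.8}$$

where $c_1>0$ depends only on $\kappa$. By (6.7) and (6.8), every $u\in V^m$ satisfies

$$\|u-u^*\|\ge c_1N^{-s}-c\ell^{-s}.$$

This proves (6.2) for $k_0\le N\le c_0m$ when $c_0$ is small. For $N<k_0$, apply the same bound with $k_0$ in place of $N$, and decrease $c_0$. ■
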